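# A Dichotomy for Conjunctive Separability under Functional and Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a classifier is trained over a relational database, its features are naturally given by queries. Kimelfeld and Ré [18] formalized this setting and introduced *separability*: given a database with labeled entities, are there feature queries under which some classifier reproduces the labels? For linear classifiers and conjunctive queries without constants, the problem is in coNP for every schema and coNP-complete for some schema. (Theorem 1 of [18] says NP; the correct class is coNP, as in the full version [19].) This leaves open the complexity for a given schema, and the effect of its integrity constraints.

We prove that separability is either in polynomial time or coNP-complete for every fixed schema whose constraints are functional dependencies (with nonempty left-hand sides) and inclusion dependencies. More generally, this holds for connected equality-generating dependencies together with connected frontier-guarded tuple-generating dependencies. The dividing line is whether features of bounded treewidth suffice for every separable training instance.

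We complement the dichotomy in three ways: (1) for functional and *unary* inclusion dependencies we give an explicit criterion, testable in polynomial time; (2) with general inclusion dependencies it is undecidable on which side a schema falls; and (3) under the Exponential Time Hypothesis (ETH), the dichotomy fails if guardedness is dropped.

## 2 Formal Framework

This section fixes the terminology and states the published results that we use.

### 2.1 Relational Formalism

A *structure* over a finite signature is a finite set of elements with a set of facts over them. All arities are positive. Connectivity, components and treewidth refer to the graph that joins two elements when they occur in a common fact. We apply these notions to conjunctions of atoms and to conjunctive queries (CQs) by regarding all variables as elements. CQs have no constants, and their heads may repeat variables.

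A *dependency* is a universally quantified, constant-free sentence of one of the forms

$$\varphi\rightarrow x=y,\qquad \varphi\rightarrow\mathrm{false},\qquad \varphi\rightarrow\exists\mathbf z\,\psi,$$

where $\varphi$ and $\psi$ are conjunctions of relational atoms and every universal variable occurs in the *body* $\varphi$. It is *connected* if $\varphi$ is connected and, in the third form, so is $\varphi\wedge\psi$. A dependency of the third form is *frontier-guarded* if one atom of $\varphi$, the *guard*, contains all the variables shared by $\varphi$ and $\psi$.

An *entity schema* $\mathbf S$ consists of a signature, a finite set $\Sigma$ of dependencies, and a distinguished relation symbol $E$. We call $\mathbf S$ *admissible* if all its dependencies are connected and those of the third form are frontier-guarded. Functional dependencies (FDs) have nonempty left-hand sides throughout. Thus every schema with only FDs and inclusion dependencies (INDs) is admissible.

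An *instance* is a structure that satisfies $\Sigma$ and in which each element occurs in a fact. Its *entities* are the tuples of $E$. When the dependencies are connected, components and disjoint unions of instances are instances.

We write $M\to B$ if there is a homomorphism from $M$ to $B$. For a tuple $e$, we regard $(B,e)$ as the expansion of $B$ by the unary relations $\{e_i\}$, which we call *marks*. Two structures are *equivalent* if each maps to the other. A *pointed instance* is a pair $(B,e)$ where $B$ is a connected instance and $e$ is an entity of $B$. If entities $e,e'$ of $I$ lie in components $K,K'$, then $(I,e)\to(I,e')$ if and only if $(K,e)\to(K',e')$.

### 2.2 Classification Framework

We use the framework of [18]. A *feature* is a CQ $\pi$ that selects only entities. It has value $1$ on the entities it selects and $-1$ on the others. A *training instance* $(I,o)$ is an instance with a labeling $o:E^I\to\{-1,1\}$. Features $\pi_1,\dots,\pi_n$ *separate* $(I,o)$ if there are real weights $w_i$ such that $\sum_i w_i\pi_i^I(e)\ge0$ exactly when $o(e)=1$. If such features exist, $(I,o)$ is *separable*.

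The next characterization is due to Kimelfeld and Ré [19]. We include the proof because we need its second part.

**Lemma 1.** *$(I,o)$ is separable if and only if $o(e)=o(e')$ whenever $(I,e)$ and $(I,e')$ are equivalent. In that case it is separated by $E(\mathbf x)$ together with any features $\pi_e$, for $e\in E^I$, such that $\pi_e(I)=\{e':(I,e)\to(I,e')\}$.*

*Proof.* Homomorphisms preserve CQs, so the condition is necessary. Features $\pi_e$ as described exist: take the canonical query of $(I,e)$ [11]. With the equivalence classes suitably ordered, the $0/1$ indicators of the sets $\pi_e(I)$ form a triangular matrix with unit diagonal. They therefore span all functions that are constant on classes. Each indicator equals $(\pi_e^I+1)/2$, and $E(\mathbf x)$ supplies the constant $1$. ∎

In particular, separability is in coNP: two entities and two homomorphisms witness its failure.

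### 2.3 Constraint Satisfaction

A structure $B$ has *width $k$* if, whenever $M\not\to B$, some $N$ of treewidth less than $k$ satisfies $N\to M$ and $N\not\to B$. It has *bounded width* if this holds for some $k$ [17]. A *core* is a structure whose endomorphisms are all automorphisms. Every structure retracts onto a core.

A *polymorphism* of $C$ is a homomorphism $f:C^q\to C$. It is *idempotent* if $f(c,\dots,c)=c$ for all $c$, and *cyclic* if it is unchanged by rotating its arguments. A relation on $C$ is *invariant* if all idempotent polymorphisms preserve it.

A hypergraph is a *forest* if its incidence graph is acyclic. Its *girth exceeds $d$* if every set of at most $d$ edges is a forest. A *coloring* must leave no edge monochromatic.

We use the following results.

**(K1)** For fixed $k$, one can decide in polynomial time, given $M$ and $B$, whether every structure of treewidth less than $k$ that maps to $M$ also maps to $B$. This is the existential $k$-pebble game [14].

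**(K2)** A structure of bounded width whose arities are at most $r$ has width $\max(3,r)$ [4].

**(K3)** If a core $C$ does not have bounded width, then there are a set $A\subseteq C$, a nontrivial finite abelian group $G$, and a surjection $\kappa:A\to G$ such that
$$\{(a_1,a_2,a_3)\in A^3:\kappa(a_1)+\kappa(a_2)=\kappa(a_3)\}$$
is invariant. Indeed, by [7] the algebra of idempotent polymorphisms generates a variety that admits the unary or the affine type. By [22, 21], a quotient of one of its subalgebras is then a nontrivial affine algebra, or a two-element algebra with only projections.

**(K4)** If a core $C$ has no cyclic polymorphism of some prime arity $q>|C|$, then there are $A\subseteq C$ and a surjection $\kappa:A\to\{0,1\}$ such that
$$\{(a_1,a_2,a_3)\in A^3:\kappa(a_1),\kappa(a_2),\kappa(a_3)\text{ are not all equal}\}$$
is invariant. Indeed, the same algebra has no Taylor term [6], so a quotient of a subalgebra has two elements and only projections [10].

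**(K5)** For all fixed $c\ge2$ and $d$, there are 3-uniform hypergraphs of girth exceeding $d$ that are not $c$-colorable, and it is NP-hard to distinguish them from 2-colorable ones of girth exceeding $d$. Without the girth condition this is [15]. The condition is added by [20, Theorem 1], which converts a structure, in deterministic polynomial time, into one of girth exceeding $d$ that maps to the same structures of size at most $c$.

## 3 Separability

We study the following problem of [18] for each fixed entity schema $\mathbf S$.

**Problem 1 (Separability).** Given a training instance over $\mathbf S$, decide whether it is separable.

**Theorem 1.** *Let $\mathbf S$ be an admissible entity schema of maximum arity $r$. Exactly one of the following holds.*

*(a) Every separable training instance is separated by features of treewidth less than $r+\max(3,r)$, and separability is in polynomial time.*

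*(b) For every $k$, some separable training instance is not separated by features of treewidth less than $k$, and separability is coNP-complete under polynomial-time many-one reductions.*

*Case (a) holds if and only if every pointed instance of $\mathbf S$ has bounded width.*

Call a pointed instance *hard* if, for all sufficiently large $q$, it has no cyclic polymorphism of arity $q$. Section 3.1 derives (a) from bounded width. Section 3.2 gives a way to glue powers of an instance without violating $\Sigma$. Section 3.3 uses it to turn any pointed instance of unbounded width into a hard one, and Section 3.4 derives (b) from a hard one. The statements about treewidth in (a) and (b) exclude each other, so this proves the theorem.

The closest earlier work, besides [18, 19], is that of Barceló, Baumgartner, Dalmau and Kimelfeld [3]. They restrict the features, and show among other things that separability by CQs of bounded generalized hypertree width is tractable. Theorem 1 concerns unrestricted features. It shows that, unless P = NP, an admissible schema is tractable only when a restriction of that kind loses nothing.

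The dichotomy of Bulatov [9] and Zhuk [23] does not yield Theorem 1, since it fixes the target of the homomorphism, whereas here the target is part of the input. Its boundary is also different. Linear equations are tractable for a fixed target, but an admissible schema that can express them turns out to be hard.

Several of our tools are borrowed. Gluing powers is the standard gadget of algebraic constraint satisfaction, and cyclic polymorphisms of large arity have been used to exclude finite tractable templates; see [5] for both. The extension arguments of Section 3.2 resemble those used for sparse instances in [2]. The equations in Section 3.3 are Tseitin's contradictions; such systems were used against bounded width in [17].

### 3.1 Bounded Width

**Lemma 2.** *If every pointed instance has bounded width, then (a) holds.*

*Proof.* Let $k=\max(3,r)$, and let $e,e'$ be entities of $I$ in components $K,K'$. By (K2), $(K',e')$ has width $k$, so (K1) decides whether $(K,e)\to(K',e')$. Lemma 1 now gives a polynomial-time algorithm.

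Suppose that $(K,e)\not\to(K',e')$. Some connected $N$ of treewidth less than $k$ maps to $(K,e)$ but not to $(K',e')$. We may assume that $N$ has a marked element. Otherwise, attach to one of its elements a chain of facts that copies a walk in $K$ from the image of that element to $e_1$, and mark the end. Consecutive facts of the chain share one element and all other elements are fresh, so the treewidth stays below $k$. Being connected and marked, $N$ does not map to $(I,e')$.

Let $\mathbf x$ be a tuple of variables with the same equalities as $e$. Turn $N$ into a CQ by replacing the elements that carry the $i$th mark with $x_i$ and quantifying the others. Let $\pi_e$ be the conjunction of $E(\mathbf x)$ and these CQs, over all $e'$ with $(I,e)\not\to(I,e')$. It selects $e$ and none of these $e'$, so it is as required in Lemma 1. Adding $\mathbf x$ to all bags shows that its treewidth is less than $k+r$. ∎

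### 3.2 Gluing Instances

Let $A$ be a nonempty finite set. A relation $R\subseteq A^3$ is *flexible* if its projection to any two coordinates is $A^2$. A *system* $X$ over $A$ is a 3-uniform hypergraph of girth exceeding $2$, without isolated vertices, in which each edge $t$ is ordered and carries a flexible relation $R_t$. We view the tuples of $R_t$ as the assignments $t\to A$ that *satisfy* $t$. A *solution* satisfies all edges. A partial assignment *extends to* a set $F$ of edges if some extension of it satisfies every edge of $F$.

**Lemma 3.** *Let $F$ be a forest in a system, and let $\sigma$ be an assignment on a set $U$ of vertices.*

1. *If $\sigma$ does not extend to $F$, then it does not extend to some set of at most $|U|$ edges of $F$. In particular, $F$ has a solution.*
2. *If $U=t\cup t'$ for edges $t,t'\in F$, possibly equal, and $\sigma$ satisfies both, then $\sigma$ extends to $F$.*

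*Proof.* Let $F'\subseteq F$ be minimal such that $\sigma$ does not extend to $F'$. Call a vertex a *leaf* if it lies in exactly one edge of $F'$. Every leaf is in $U$. Otherwise we could extend $\sigma$ to the other edges of $F'$, and then satisfy the edge of the leaf by flexibility.

A component of $F'$ with $j$ edges has $2j+1$ vertices and degree sum $3j$, so it has at least $j+2$ leaves. This proves (1).

For (2), minimality gives $t,t'\notin F'$. A component of $F'$ has at least three leaves, so two of them lie in $t$ or two lie in $t'$. That edge and the path between them form a cycle in $F$, a contradiction. ∎

Let $B$ be a connected structure and $S$ a nonempty finite set. The elements of the direct power $B^S$ are the functions $S\to B$, and we identify the constant functions with the elements of $B$. Let $B^{\langle S\rangle}$ be the component of $B^S$ that contains $B$. For any $\theta:S\to S'$, the map $u\mapsto u\circ\theta$ is a homomorphism $B^{\langle S'\rangle}\to B^{\langle S\rangle}$ that fixes $B$.

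For a system $X$, we define $B[X]$ as the union of the *blocks* $B^{\langle R_t\rangle}$, one for each edge $t$, with the following identifications.

- All blocks share the elements of $B$. These have *support* $\emptyset$.
- For a vertex $v$ and $u\in B^{\langle A\rangle}$, the blocks of the edges containing $v$ share the function $\sigma\mapsto u(\sigma(v))$. We denote it by $(v,u)$. If $u$ is not constant, its support is $\{v\}$.
- Every other element of the block of $t$ belongs to that block alone, and has support $t$.

Every element of a block that depends only on $v$ has the form $(v,u)$, as one sees by composing with a section of the projection $R_t\to A$. By flexibility, a nonconstant function cannot have this form for two different vertices. Hence each block embeds in $B[X]$. The structure $B[X]$ is connected. We put $B[\emptyset]=B$.

An element $z$ has a value $z(\sigma)\in B$ under every assignment $\sigma$ that is defined on its support, and satisfies it if it is an edge. Evaluation at a solution of $X$ is a homomorphism $B[X]\to B$ that fixes $B$.

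Fix $m\ge2$ such that every body in $\Sigma$ has at most $m$ atoms.

**Lemma 4.** *If $B$ is a nonempty connected instance and the girth of $X$ exceeds $m$, then $B[X]$ is an instance.*

*Proof.* Consider a match of the body of a dependency in $B[X]$. For each atom choose a block that has its image as a fact. The chosen edges form a forest $F$, and evaluation at any solution of $F$ gives a match in $B$. Since $F$ has a solution, the dependency is not of the form $\varphi\to\mathrm{false}$.

Suppose that it is $\varphi\to x=y$. The images of $x$ and $y$ lie in the blocks of some $t,t'\in F$, and they have equal values under every solution of $F$. By Lemma 3(2), they have equal values under every assignment that satisfies $t$ and $t'$. If $t=t'$, they are the same function. If $t\cap t'=\emptyset$, they are the same constant. If $t\cap t'=\{v\}$, they are the same function of $v$. In each case they are one element of $B[X]$.

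Suppose that it is $\varphi\to\exists\mathbf z\,\psi$, and let $t$ be the edge chosen for the guard. Extend each $\sigma\in R_t$ to a solution of $F$, and choose witnesses in $B$ for the resulting match. As functions of $\sigma$, these witnesses satisfy $\psi$ in $B^{R_t}$. Each component of $\psi$ contains a variable of the guard, so the witnesses lie in $B^{\langle R_t\rangle}$. ∎

A partial assignment is *good* if it extends to every forest in $X$. The empty assignment is good, and so is every restriction of a good assignment. If $\sigma$ is good, evaluation at $\sigma$ preserves every fact among the elements whose supports it covers: the fact belongs to the block of some edge $t$, and $\sigma$ extends to $t$.

**Lemma 5.** *Suppose that the girth of $X$ exceeds $3k|A|$.*

1. *A good assignment on $U$ extends to a good assignment on any vertex set $U'\supseteq U$ with $|U'|\le3k$.*
2. *If $M$ has treewidth less than $k$ and $\mu:M\to B[X]$ is a homomorphism, then there is a homomorphism $\nu:M\to B$ with $\nu(z)=\mu(z)$ whenever $\mu(z)\in B$.*

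*Proof.* For (1) it suffices to add one vertex $v$ to a good assignment $\sigma$. Suppose that no value $a\in A$ for $v$ gives a good assignment. By Lemma 3(1), each $a$ is ruled out by a set $F_a$ of at most $3k$ edges. The union of the $F_a$ is a forest, so $\sigma$ extends to it. Let $a$ be the value of $v$ in such an extension, chosen arbitrarily if $v$ is not covered. This contradicts the choice of $F_a$.

For (2), root a tree decomposition of $M$ with bags of size at most $k$. Going down the tree, choose for each bag a good assignment on the supports of the $\mu$-images of its elements. By (1), we can make it agree with the parent's assignment on the supports that come from shared elements. Let $\nu(z)$ be the value of $\mu(z)$ under the assignment of any bag that contains $z$. These bags form a subtree, so $\nu$ is well defined. Every fact lies in a bag, so $\nu$ is a homomorphism. ∎

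For a ternary relation $R$, let $p_1,p_2,p_3$ denote its coordinate functions.

**Lemma 6.** *Let $C$ be connected, let $A\subseteq C$, and let $R\subsetneq A^3$ be flexible and invariant.*

1. *For every nonempty finite $S$, every function $S\to A$ lies in $C^{\langle S\rangle}$.*
2. *Every homomorphism $C^{\langle R\rangle}\to C$ that fixes $C$ maps $(p_1,p_2,p_3)$ into $R$.*

*Proof.* A homomorphism $C^R\to C$ that fixes $C$ is an idempotent polymorphism of arity $|R|$, so it maps $(p_1,p_2,p_3)$ into $R$.

Suppose that the component of $p_1$ in $C^R$ contains neither $p_2$ nor $p_3$. For $\sigma,\tau\in R$, evaluate at $\sigma$ on this component and at $\tau$ elsewhere. This homomorphism fixes $C$, so $(\sigma_1,\tau_2,\tau_3)\in R$. Flexibility then gives $R=A^3$, a contradiction.

So $p_1$ is connected to $p_j$ for some $j\ne1$. Fix $a_0\in A$, and choose $\theta:A\to R$ with $\theta(a)_1=a$ and $\theta(a)_j=a_0$. Composing with $\theta$ shows that the inclusion $\iota:A\to C$ is connected to the constant $a_0$ in $C^A$. Every $u:S\to A$ equals $\iota\circ u$, which proves (1).

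For (2), extend the homomorphism to the other components of $C^R$ by evaluation at a fixed tuple. ∎

### 3.3 Unbounded Width

We now glue an instance along a contradictory system of linear equations. The contradiction is invisible to good assignments, since it involves a long sum. A cyclic polymorphism would store that sum in a single element, whose support has at most three vertices.

**Lemma 7.** *If some pointed instance does not have bounded width, then some pointed instance is hard.*

*Proof.* Let $(B,e)$ have unbounded width, and let $\rho$ retract it onto a core $(C,e)$. Then $C$ is connected. Take $A$, $G$ and $\kappa$ from (K3), and call the invariant relation $R_+$. It is flexible and differs from $A^3$, so Lemma 6 applies. Put
$$k=|C|+|C|^{|A|^3}+20.$$

Take a 3-regular bipartite graph of girth exceeding $\max(m,3k|A|)$. Define a system $X$ whose vertices $1,\dots,n$ are the edges of this graph. Each node of the graph contributes an edge $t$ of $X$, consisting of its three incident edges, with
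$$R_t=\{(a_1,a_2,a_3)\in A^3:\kappa(a_1)+\kappa(a_2)+\kappa(a_3)=g_t\}.$$
Here $g_t=g^*\neq0$ for one node on the left side, and $g_t=0$ for all other nodes. The system satisfies the same girth bound, so $D=B[X]$ is a connected instance by Lemma 4.

We show that $(D,e)$ is hard. Suppose that it has a cyclic polymorphism $f$ of arity $q\ge n$.

*Normalization.* By Lemma 5(1), there is a good assignment $\sigma_0$ on the supports of the elements $f(c,\dots,c)$, for $c\in C$. The map $\alpha(c)=\rho(f(c,\dots,c)(\sigma_0))$ is an endomorphism of $(C,e)$, hence an automorphism. With $\rho'=\alpha^{-1}\circ\rho$ we have
$$\rho'\big(f(c,\dots,c)(\sigma_0)\big)=c\qquad\text{for all }c\in C.\tag{1}$$

Fix $s:G\to A$ with $\kappa\circ s=\mathrm{id}$. A function $\ell:R_t\to G$ represents the element $s\circ\ell$, which lies in the block of $t$ by Lemma 6(1). A constant $g\in G$ represents the same element in every block. The function $x_v:\tau\mapsto\kappa(\tau(v))$ represents the same element in both blocks whose edges contain $v$.

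For a $q$-tuple $\mathbf z$ of such elements, and a good $\sigma\supseteq\sigma_0$ that covers the support of $f(\mathbf z)$, put
$$\langle\mathbf z\rangle=\kappa\big(\rho'(f(\mathbf z)(\sigma))\big).$$
We check below that the argument of $\kappa$ lies in $A$. An equation among such expressions is *valid* if it holds under every good $\sigma\supseteq\sigma_0$ that covers the supports involved.

*Three rules.* The following equations are valid.

- (R1) $\langle g,\dots,g\rangle=g$ for $g\in G$.
- (R2) $\langle\mathbf z\rangle=\langle\mathbf z'\rangle$ if $\mathbf z'$ is a rotation of $\mathbf z$.
- (R3) $\langle\mathbf z\rangle+\langle\mathbf z'\rangle=\langle\mathbf z+\mathbf z'\rangle$ if, for each $i$, both $z_i$ and $z_i'$ are functions on a common $R_{t_i}$.

Rule (R1) follows from (1), and (R2) from cyclicity.

For (R3), define $\theta_i:R_{t_i}\to R_+$ by
$$\theta_i(\tau)=\big(s(z_i(\tau)),\ s(z_i'(\tau)),\ s(z_i(\tau)+z_i'(\tau))\big).$$
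Then $\eta(u)=f(u\circ\theta_1,\dots,u\circ\theta_q)$ is a homomorphism $C^{\langle R_+\rangle}\to D$. It sends $p_1,p_2,p_3$ to $f(\mathbf z),f(\mathbf z'),f(\mathbf z+\mathbf z')$. Restrict $\sigma$ to the domain of $\sigma_0$ and the supports of these three elements. By Lemma 5(1) and the choice of $k$, we can then extend it to a good assignment that covers the whole image of $\eta$.

The map $u\mapsto\rho'(\eta(u)(\sigma))$ is now a homomorphism $C^{\langle R_+\rangle}\to C$, and it fixes $C$ by (1). By Lemma 6(2) it maps $(p_1,p_2,p_3)$ into $R_+$. This proves (R3). Taking $\mathbf z'=\mathbf 0$ also shows that $\langle\mathbf z\rangle$ is defined.

*Combining equations.* Suppose that an equation follows, by arithmetic in $G$, from valid equations, and that at most $20$ tuples occur in the premises and conclusion together. Then the conclusion is valid. Indeed, given $\sigma$, restrict it to the domain of $\sigma_0$ and the supports needed by the conclusion. Then use Lemma 5(1) to extend it to the supports needed by the premises.

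*The contradiction.* Write $\delta(\ell)=(\ell,0,\dots,0)$. For $W\subseteq\{1,\dots,n\}$, let $\mathbf z_W$ have $x_v$ in position $v$ for each $v\in W$, and $0$ elsewhere. Let $t_1,t_2,\dots$ be the edges of $X$ that come from one side of the graph. They partition $\{1,\dots,n\}$. We claim that
$$\langle\mathbf z_{t_1\cup\dots\cup t_j}\rangle=\langle\delta(g_{t_1}+\dots+g_{t_j})\rangle$$
is valid for every $j$.

For $j=0$ the two tuples coincide. For the inductive step, let $W$ and $g$ be the union and the sum so far, and let $t=\{u,v,w\}$ be the next edge. Then
$$\begin{aligned}
\langle\mathbf z_{W\cup t}\rangle
&=\langle\mathbf z_W\rangle+\langle\mathbf z_{\{u\}}\rangle+\langle\mathbf z_{\{v\}}\rangle+\langle\mathbf z_{\{w\}}\rangle\\
&=\langle\delta(g)\rangle+\langle\delta(x_u)\rangle+\langle\delta(x_v)\rangle+\langle\delta(x_w)\rangle\\
&=\langle\delta(g+g_t)\rangle.
\end{aligned}$$
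The first line uses (R3) three times. The second uses the induction hypothesis and (R2). The third uses (R3) three times in the block of $t$, where $x_u+x_v+x_w=g_t$. At most $14$ tuples occur, so the conclusion is valid.

Applying the claim to both sides of the graph shows that $\langle\delta(g^*)\rangle=\langle\delta(0)\rangle=0$ is valid. By (R2), (R3) and induction on $j$, the equation $\langle\mathbf z\rangle=0$ is valid when $\mathbf z$ has $g^*$ in its first $j$ positions and $0$ elsewhere. For $j=q$, rule (R1) gives $g^*=0$ under $\sigma_0$, a contradiction. ∎

### 3.4 Hardness

A reduction to separability must label every entity, including those that gluing creates. We therefore compare the input with a fixed instance $D$, chosen so that we can predict exactly which entities are equivalent to $(D,e)$ when the input is not colorable.

**Lemma 8.** *If some pointed instance is hard, then (b) holds.*

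*Proof.* Let $(B,e)$ be hard, with core $(C,e)$. A cyclic polymorphism of the core, composed with the retraction, gives one of $(B,e)$. So (K4) supplies $A$, $\kappa$ and an invariant relation $R\subsetneq A^3$, which is flexible. We regard hypergraphs as systems by ordering each edge and giving it the relation $R$. Such a system has a solution exactly when it is 2-colorable.

Let $b=|B^{\langle R\rangle}|$ and fix any $k\ge2b$. By (K5), fix a hypergraph $T$ of girth exceeding $\max(m,3k|A|)$ that is not 2-colorable. Put $D=B[T]$. Then
$$(D,e)\not\to(B,e).\tag{2}$$
Otherwise, composing with the retraction and an automorphism of $(C,e)$ gives a homomorphism $h:D\to C$ that fixes $C$. By Lemma 6, $v\mapsto h(v,\iota)$ would be a solution of $T$, where $\iota$ is the inclusion of $A$.

Call a homomorphism $B\to D$ *degenerate* if it extends to a homomorphism $\omega:B^{\langle R\rangle}\to D$ such that
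$$\omega(u\circ p_1)=\omega(u\circ p_2)=\omega(u\circ p_3)\qquad\text{for all }u\in B^{\langle A\rangle}.$$
For any hypergraph $Z$ regarded as a system, applying $\omega$ in every block respects the identifications. It therefore gives an extension $\omega_Z:B[Z]\to D$ that takes at most $b$ values.

**Claim.** *Let $F$ be a forest disjoint from $T$, possibly empty, and let $y$ be an entity of $B[F]$ with $(D,e)\to(B[F\sqcup T],y)$. Then no homomorphism $h:(B[F],y)\to(D,e)$ is degenerate on $B$.*

Suppose that $h$ is degenerate on $B$, with witness $\omega$. Obtain $M$ from $B[F\sqcup T]$ by identifying the elements of $B[T]$ that have the same image under $\omega_T$. The maps $h$ and $\omega_T$ agree on $B$, so they induce a homomorphism $M\to D$ that sends the image of $y$ to $e$.

The incidence forest of $F$ gives a tree decomposition of $M$. Assign to each edge its block, and to each vertex $v$ the elements $(v,u)$. Add to every bag the at most $b$ elements that come from $B[T]$, and join the trees arbitrarily. (If $F$ is empty, use a single bag.) So $M$ has treewidth less than $2b\le k$.

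By Lemma 5(2), some homomorphism $M\to B$ sends the image of $y$ to $e$. The composition $D\to B[F\sqcup T]\to M\to B$ contradicts (2). This proves the claim.

Let $P$ be the set of entities $y$ of $D$ such that $(D,e)\to(D,y)$ and some homomorphism $(D,y)\to(D,e)$ is degenerate on $B$. The claim with $F=\emptyset$ shows that $e\notin P$.

*The reduction.* Let $c=|D|^{|B^{\langle A\rangle}|}$, and let $d$ be the maximum of $m$, $3k|A|$ and the number of facts of $D$. All objects so far are independent of the input. We reduce from the problem in (K5) with these $c$ and $d$.

Given $X$, delete its isolated vertices and let $Y=B[X\sqcup T]$, which contains $D$. Let $(D',e')$ be a disjoint copy of $(D,e)$, and put $I=Y\sqcup D'$. By Lemma 4 this is an instance, and it is computable in polynomial time. Label positively

- the entities of $Y$ that belong to $P$, and
- the entities $y$ of $D'$ for which $(D',y)$ is equivalent to $(D,e)$.

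Label all other entities negatively. In particular, $e$ is negative and $e'$ is positive.

*Suppose that $X$ is 2-colorable.* Evaluation at a solution of $X$, together with the identity on $D$, retracts $Y$ onto $D$. So $(Y,e)$ and $(D',e')$ are equivalent, and the training instance is not separable.

*Suppose that $X$ is not $c$-colorable.* We show that $(Y,y)$ is equivalent to $(D,e)$ exactly when $y\in P$. The positive entities then form one equivalence class, and the training instance is separable by Lemma 1.

If $y\in P$, then $(D,e)\to(Y,y)$. Moreover, a homomorphism $(D,y)\to(D,e)$ that is degenerate on $B$ extends to $Y$ by $\omega_X$.

Conversely, let $\gamma:(D,e)\to(Y,y)$ and $h:(Y,y)\to(D,e)$ be homomorphisms. Color each vertex $v$ of $X$ by the function $u\mapsto h(v,u)$ from $B^{\langle A\rangle}$ to $D$. There are at most $c$ colors, so some edge is monochromatic. The restriction of $h$ to its block shows that $h$ is degenerate on $B$.

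For each fact of $D$, choose a block of $Y$ that has its $\gamma$-image as a fact. At most $d$ edges of $X$ are chosen, so they form a forest $F$, and $\gamma$ is a homomorphism into $B[F\sqcup T]$. Thus $y$ is an entity of $B[F]$ or of $D$. The claim excludes the first possibility. Since $F$ has a solution, $B[F\sqcup T]$ retracts onto $D$, which gives $(D,e)\to(D,y)$. The restriction of $h$ to $D$ now shows that $y\in P$.

Hence separability is coNP-hard, and so coNP-complete.

*Treewidth.* Take any input $X$ that is not $c$-colorable, so that the training instance is separable. Both $Y$ and $D$ contain $B$. By Lemma 5(2), a CQ of treewidth less than $k$ selects $e$ in $Y$ if and only if it does so in $B$, and the same holds with $D$ in place of $Y$.

When a CQ is evaluated on an entity of $I$, its components with free variables map into the component of that entity. Its other components do not depend on the entity. So no feature of treewidth less than $k$ distinguishes $e$ from $e'$ in $I$, although their labels differ. As $k\ge2b$ was arbitrary, (b) follows. ∎

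Lemmas 2, 7 and 8 prove Theorem 1.

## 4 Schema Classification

We next ask when the two cases of Theorem 1 can be told apart, and whether guardedness is needed. We use a test for hardness whose argument is taken from [6].

**Lemma 9.** *Let $(B,e)$ be a pointed instance and $\varphi(u,v)$ a CQ. Suppose that $\varphi(B)$ contains no pair $(a,a)$, but contains all pairs of distinct elements of some three-element set. Then $(B,e)$ is hard.*

*Proof.* For every $q\ge2$, the triangle has a closed walk $a_1,\dots,a_q,a_1$. Polymorphisms preserve $\varphi(B)$, so $f(a_1,\dots,a_q)$ and $f(a_2,\dots,a_q,a_1)$ form a pair in $\varphi(B)$. If $f$ were cyclic, they would be equal. ∎

### 4.1 Unary Inclusion Dependencies

Call an attribute a *key* if, in every instance of $\mathbf S$, it determines all attributes of its relation. For FDs and unary INDs, this can be tested in polynomial time [12].

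**Theorem 2.** *Let the constraints of $\mathbf S$ be FDs and unary INDs. Separability is in polynomial time if*

1. *every attribute of every relation is a key, or*
2. *exactly one relation is not unary, and it is binary and has a key attribute.*

*Otherwise, separability is coNP-complete.*

*Proof.* In case 1, a value occurs at most once in each column. A homomorphism from a connected instance is therefore determined by the image of one element, and is found by propagation. In case 2, each component has at most one cycle, so instances have treewidth at most $2$ and homomorphisms can be tested by dynamic programming. In both cases Lemma 1 gives the algorithm.

Assume that both conditions fail. Let $\Sigma^*$ be the set of FDs and unary INDs that hold in all instances of $\mathbf S$. Choose a relation $R$ with an attribute $i$ that is not a key. We construct a connected structure $J_0$ that satisfies the FDs of $\Sigma^*$, and a connected CQ $\varphi(u,v)$ that holds on all pairs of distinct elements of $\{1,2,3\}$.

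If $R$ is binary and is the only non-unary relation, then neither attribute is a key. Let $R$ consist of these six pairs in $J_0$, and let $\varphi=R(u,v)$.

Otherwise, let $K$ be the set of attributes determined by $i$ under $\Sigma^*$, and pick an attribute $j\notin K$. Choose a relation $L$ with distinct attributes $l,l'$ as follows. If there is another non-unary relation, take it as $L$. If not, $R$ has arity at least three, and we take $L=R$ and $l,l'\neq j$.

For each $a\in\{1,2,3\}$, fix a $K$-tuple that has $a$ at attribute $i$ and fresh values elsewhere. For each ordered pair $a\ne a'$, add two $R$-facts that extend the $K$-tuples of $a$ and $a'$ by fresh values. Then add a *link*: an $L$-fact that has their $j$-values at $l$ and $l'$, and fresh values elsewhere. Two distinct facts of one relation agree nowhere or exactly on $K$, so the FDs hold.

Let $\varphi(u,v)$ assert that there are $x,y$ and three facts: an $R$-fact with $(u,x)$ at $(i,j)$, an $L$-fact with $(x,y)$ at $(l,l')$, and an $R$-fact with $(v,y)$ at $(i,j)$.

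In both constructions, if $E$ is empty, add to $J_0$ an $E$-fact with one old value and otherwise fresh values. Now chase $J_0$: whenever a unary IND of $\Sigma^*$ requires a value in a column where it is absent, add a fact with that value there and fresh values elsewhere. A new fact agrees in no column with an earlier fact of its relation, so the FDs are preserved. A fair sequence of steps yields a possibly infinite model $J$ of $\Sigma^*$. In $J$, every fact has pairwise distinct entries.

We claim that $\exists u\,\varphi(u,u)$ is false in $J$. For the first construction this is immediate. For the second, a match would consist of three distinct values $u,x,y$ and three distinct facts that form a cycle through them. Each added fact shares only one value with earlier facts, so all three facts belong to the original construction. There, the two $R$-facts extend the $K$-tuple of the same $a$, and the third fact links them. No such link exists.

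Amarilli and Benedikt [1, Theorem I.1] prove that if a Boolean CQ is false in some model of $\Sigma^*$ containing a finite $J_0$, then it is false in some finite model of $\Sigma$ containing $J_0$. In such a model, the component of $J_0$ satisfies the hypothesis of Lemma 9. Lemma 8 completes the proof. ∎

A related contrast between one and two unary functions, for homomorphisms to a fixed target, appears in the work of Feder, Madelaine and Stewart [16].

### 4.2 General Inclusion Dependencies

**Theorem 3.** *Given an entity schema whose constraints are FDs and INDs, it is undecidable which case of Theorem 1 holds.*

*Proof.* Bridson and Wilton [8] show that it is undecidable whether a finitely presented group has a nontrivial finite quotient. Given a presentation, add the formal inverses as generators, with the relators $gg^{-1}$ and $g^{-1}g$. We may then assume that every relator is a word of length at least two in the generators. The schema has

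- a unary relation $E$;
- a binary relation $F$ with the FD $1\to2$;
- for each generator $g$, a binary relation $P_g$ with the FD $1\to2$ and the INDs $P_g[1]\subseteq E$, $P_g[2]\subseteq E$ and $E\subseteq P_g[1]$;
- for each relator $w=g_1\cdots g_n$, an $n$-ary relation $Q_w$ with the INDs $E\subseteq Q_w[1]$ and $Q_w[i,i+1]\subseteq P_{g_i}$ for all $i$, with indices modulo $n$.

In every instance, the relations $P_g$ describe an action of the group on the entities.

If the group has no nontrivial finite quotient, every such action is trivial. Each fact outside $F$ then involves a single element, so all instances have treewidth at most $2$. So do their canonical queries, and Lemma 1 excludes case (b).

Otherwise, let $H$ be a finite quotient in which some generator $g$ is not the identity. Take three fresh values. For each ordered pair $(a,a')$ of distinct ones, take a copy of the regular action of $H$, with its $E$-, $P$- and $Q$-facts, and add $F(1_H,a)$ and $F(g,a')$ in that copy. The result is a connected instance. The query
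$$\varphi(u,v)=\exists x,y\,[F(x,u)\wedge P_g(x,y)\wedge F(y,v)]$$
satisfies the hypothesis of Lemma 9, so case (b) holds. ∎

### 4.3 Unguarded Dependencies

**Theorem 4.** *There is an entity schema with connected dependencies for which separability is decidable in time $n^{O(\log\log n)}$ and, assuming ETH, is neither in polynomial time nor coNP-hard.*

*Proof.* The signature has a unary $E$, binary relations $\sim$, $\mathrm{Neg}$ and $N$, and a ternary $\mathrm{Meet}$. The dependencies state that

- any two values that occur in one fact, equal or not, are related by $\sim$, and $\sim$ is transitive;
- $x\sim y\to\exists z\,\mathrm{Meet}(x,y,z)$ and $x\sim x\to\exists z\,\mathrm{Neg}(x,z)$, and in both relations the last attribute is determined by the others;
- the two operations satisfy a finite set of identities that axiomatizes Boolean algebras.

Each identity is written in the form $\varphi\to x=y$, where $\varphi$ names the subterms and connects the variables by $\sim$. A component of an instance is thus a finite Boolean algebra with arbitrary relations $E$ and $N$.

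A homomorphism between finite Boolean algebras is the inverse-image map of a function between their sets of atoms, in the opposite direction. Between algebras with at most $n$ elements there are at most $(\log_2n)^{\log_2n}$ of these. Lemma 1 gives the time bound. If separability were coNP-hard, 3-SAT would be solvable in quasi-polynomial time, contradicting ETH.

For a simple graph $G$, let $I_G$ be the algebra of subsets of $V(G)$. Its only entity is $V(G)$, and $N(U,W)$ holds when no edge joins $U$ to $W$. For $f:V(G)\to V(H)$, the map $f^{-1}$ preserves $N$ exactly when $f$ is a graph homomorphism; for necessity, consider singletons $U$ and $W$. Hence $I_H\to I_G$ if and only if $G\to H$.

Give opposite labels to the two entities of $I_{G\sqcup H}\sqcup I_H$. This training instance is separable exactly when $G\not\to H$. If $G$ and $H$ have at most $p$ vertices, it has size $2^{O(p)}$. A polynomial-time algorithm would therefore decide $G\to H$ in time $2^{O(p)}$. Under ETH, this problem has no $2^{o(p\log p)}$ algorithm [13, Theorem 1]. ∎

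We close with three remarks on the scope of Theorem 1. First, it concerns exact separation with no bound on the number or size of the features; case (a) does not assert that small features exist. Second, the algorithm in case (a) depends on the schema only through its maximum arity, although by Theorem 3 the schemas in this case cannot be recognized. Finally, our proof needs instances to be closed under components and disjoint unions. We leave open whether the dichotomy extends to disconnected dependencies, such as FDs with an empty left-hand side.
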